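# Counts in Cells through a Mask: Half of the Sky Is Enough

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $N$-tuplet edge corrections of Szapudi & Szalay are summed over all $N$. This gives unbiased estimators of the void probability, the counts-in-cells distribution and nearest neighbor statistics in a survey perforated by holes. The holes are Poisson distributed, with arbitrary sizes and shapes. Although the sum has exponentially many large terms, we prove that it is bounded, independently of cell size, galaxy density and clustering, whenever more than half of the sky is unmasked. No complete cell is needed. The threshold is sharp for every stationary distribution of bounded holes. For $n$ large cells and unmasked fraction $p$, the smallest worst-case error of any estimator is of order $n^{-1/2}$ if $p>1/2$. If $p\le1/2$ it is $n^{-p/(2-2p)}$ up to logarithms, and a tapered sum attains this rate. The results rest on a positivity property of Poisson coverings, which shows that every such mask acts on a suitable effective count exactly as independent dilution.

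**keywords** large scale structure of the universe – galaxies: clustering – methods: statistical

## 1. Introduction

Galaxy surveys are perforated by holes around stars, trails and defects, and every clustering statistic has to be corrected for them. For correlation functions the remedy is well established: a pair is counted if both of its members are visible, and the count is normalized by random pairs (Ripley 1988; Landy & Szalay 1993). Szapudi & Szalay (1998, hereafter SS) extended this to any function of $N$-tuplets. Later work lowered the variance in the presence of clustering (Vargas-Magaña et al. 2013; Baxter & Rozo 2013) and weighted pairs by their inverse probability of being observed (Bianchi & Percival 2017).

Counts in cells, the void probability $P_0$ and the nearest neighbor distributions (Banerjee & Abel 2021) are harder to correct, since they assert that a whole region contains no further galaxy. Discarding damaged cells leaves a fraction that is exponentially small in the cell volume. The Kaplan–Meier estimator of Baddeley & Gill (1997) likewise needs spheres free of holes. Compensating for the lost volume (e.g. Croton et al. 2004) is approximate, because a hole removes neighboring galaxies together. The efficiency theory for general missing data (Berrett 2024) treats a fixed number of variables and a positive fraction of complete records. SS pointed out another route: factorial moments are sums over tuplets, so they can be corrected without complete cells. However, $P_0$ involves moments of all orders (White 1979), with violent cancellations. Bernardeau et al. (2002, §6.6) noted that the formalism had not been applied to counts in cells, and we know of no bound on the error of the resulting series.

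One limiting case has been solved in other fields. If points are lost *independently*, the correction is stable when at least half of them survive (Good & Toulmin 1956; Kiss, Herzog & Leonhardt 1995). Moitra & Saks (2013) showed by analytic continuation that polynomial accuracy remains possible below one half. Polyanskiy, Suresh & Wu (2017, hereafter PSW) found the exact exponent; see also De, O'Donnell & Servedio (2020). These arguments use a factorization over points, which fails for holes of finite size.

This paper (i) sums the tuplet corrections to all orders and proves that the sum is bounded for every Poisson mask covering less than half of the sky, (ii) reduces the void problem for such masks exactly to independent losses, and (iii) finds the best possible error exponent at every masked fraction. The estimators and results are given in §2 and proved in §3. Computation, applications and limitations are the subject of §4.

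## 2. Resummed Estimators

Let $D\subset\mathbb R^d$ be a finite catalog. The holes are closed sets forming a locally finite Poisson process of known intensity, independent of $D$. They may overlap, and their density may vary with position. They may also be disconnected, so that a group of stars can count as one hole. Let $M$ be the region outside all holes, and for a finite set $\eta$ put

$$R(\eta)=\Pr(\eta\subset M).$$

This is the normalized random count $RR\ldots R$ of the configuration, averaged over masks. We assume that $R(\{x\})\ge p$ for all $x$, where $0<p<1$, and write

$$r=\frac{1-p}{p},\qquad \theta(\eta)=\frac{\ln R(\eta)}{\ln p}.$$

A *statistic of order $k$* is a sum over $k$-tuplets, each with a region $B_S$ that must contain no other galaxy:

$$f(D)=\sum_{S\subset D,\ |S|=k}\Phi(S)\,[D\cap B_S\subset S].\tag{1}$$

Here $[\,\cdot\,]$ is the indicator of a condition. We write $f_+$ for the same sum with $|\Phi|$ in place of $\Phi$. Empty regions $B_S$ give ordinary tuplet counts. The choice $B_S=B$, $\Phi(S)=[S\subset B]$ gives the indicator that the cell $B$ holds exactly $k$ galaxies, whose ensemble average is $P_k$.

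By inclusion–exclusion, $f(D)=\sum_{\eta\subset D}\varphi(\eta)$, where $\varphi(\eta)=\sum_{S\subset\eta}(-1)^{|\eta|-|S|}f(S)$. Correcting every tuplet separately gives

$$\hat f=\sum_{\eta\subset D\cap M}\frac{\varphi(\eta)}{R(\eta)}.\tag{2}$$

The average of $\hat f$ over masks is exactly $f(D)$, for every catalog. For counts in cells,

$$\hat P_k=\sum_{N\ge k}(-1)^{N-k}\binom Nk\sum_{\eta\subset D\cap M\cap B,\ |\eta|=N}\frac1{R(\eta)}.\tag{3}$$

The inner sum is the edge corrected count of $N$-tuplets in a cell suggested by SS, here without subtraction of the mean density.

A simple argument shows where the threshold comes from. If the holes are much smaller than all galaxy separations, and $R(\{x\})=p$, then $R(\eta)=p^{|\eta|}$. With $m$ visible galaxies, equation (3) collapses to $\hat P_0=(-r)^m$, which is bounded precisely when $p\ge1/2$.

This shortcut is wrong for real holes. For a tight pair, which is hidden or seen as a whole, the average of $(-r)^m$ is $1-p+pr^2=r$ instead of $0$. The correct sum (3) does not factorize, and it has $2^m$ terms of size up to $p^{-m}$. Nevertheless the cancellation survives.

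**Theorem 1.** *For every catalog and every Poisson mask the following bounds hold.*

*(a) If $p\ge1/2$, then $-r\le\hat P_0\le1$ for every cell. Hence ${\rm Var}\,\hat P_0\le1/(4p^2)$.*

*(b) If $p>1/2$, every statistic of order $k$ satisfies*

$$|\hat f|\le(2p-1)^{-k}\max_{S\subset D\cap M}f_+(S).$$

*In particular, $|\hat P_k|\le(2p-1)^{-k}$.*

For voids, the relation to independent losses is an identity.

**Theorem 2.** *Suppose also that $R(\{x\})<1$ for all $x$. To every finite set $\omega$ one can assign a random integer $K(\omega)\ge0$, whose law depends only on $\omega$, $p$ and the hole intensity, such that:*

*(a) $K(\omega)=0$ if and only if $\omega$ is empty;*

*(b) $K(\omega\cap M)$ has the distribution ${\rm Binomial}(K(\omega),p)$.*

Thus any estimator of $P_0$ from independently diluted counts can be applied to $K(D\cap M\cap B)$. For independent cells, it keeps its worst-case guarantee under every Poisson mask.

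For $p\le1/2$ the series is tapered. Put

$$\hat f^{\,a}=\sum_{\eta\subset D\cap M}\frac{\varphi(\eta)}{R(\eta)}\,\gamma_a\big(\theta(\eta)+k+1\big),\qquad \gamma_a(s)=\frac1{\Gamma(s)}\int_0^a t^{s-1}e^{-t}dt.\tag{4}$$

For independent losses this is essentially the Poisson smoothing of Orlitsky, Suresh & Wu (2016) and PSW. In general, (4) cuts off a tuplet according to its random count $R(\eta)$, whatever its number of points.

To compare these estimators with all others, consider the following survey.

- The holes are stationary, have diameter at most $1$, and leave unmasked exactly the fraction $p$.
- The survey is a cube made of $n$ cubes of side $\ell\ge1$. Each holds a translate of the cell $B=\ell B_1$, where $B_1\subset[0,1]^d$ is convex with nonempty interior.
- $\mathcal P_\ell$ is the class of stationary simple point processes whose parts more than $\ell$ apart are independent. Their density and clustering strength are unrestricted.

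Define

$$\mathcal E_k=\inf_T\ \sup_{\mathcal P_\ell}\ \big\langle(T-P_k)^2\big\rangle^{1/2},\qquad \alpha=\frac12\min\Big(1,\frac p{1-p}\Big).$$

The infimum runs over all functions $T$, biased or not, of the visible galaxies and of the holes themselves.

Let $\bar P_k$ be the average over the $n$ cells of the estimator (3) when Theorem 1 bounds it. Otherwise let it be the average of (4), with $a=2\alpha\ln n$.

**Theorem 3.** *For large $n$ the following hold, with positive constants depending only on $p$, $d$ and $B_1$, and in (b) also on $k$.*

*(a) For every $\ell\ge1$ and every fixed catalog, the r.m.s. difference between $\bar P_k$ and the true fraction of cells containing $k$ galaxies is at most*

$$C(2p-1)^{-k}\,n^{-1/2}\quad(p>1/2),\qquad\quad C(\ln n)^k\,n^{-\alpha}\quad(p\le1/2),$$

*with an extra factor $(\ln n)^{1/2}$ if $p=1/2$ and $k\ge1$. The same bounds hold for $\mathcal E_k$.*

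*(b) For fixed $k$ and $\ell\ge(\ln n)^{k+4}$,*

$$\mathcal E_k\ge c\,n^{-1/2}\quad(p>1/2),\qquad\quad \mathcal E_k\ge c\,n^{-\alpha}/\ln n\quad(p\le1/2).$$

*(c) If $k\le c\ln n$, then $\mathcal E_k\le n^{-c}$. If $k\ge C\ln n$ and $\ell\ge(\ln n)^4$, then $\mathcal E_k\ge c(\ln n)^{-1/2}$.*

The optimal exponent therefore depends on the mask only through $p$. The estimators use only the law of the holes, and (b) shows that knowing their positions cannot improve the exponent. For comparison, a large cell contains of order $\ell^d$ points more than a unit apart, so the expected number of complete cells is at most $ne^{-c\ell^d}$.

## 3. Derivation of the Error Bounds

**Positivity of the covering probability.** Write the hole intensity as $\mu\ln(1/p)$. Then

$$\theta(\eta)=\mu\{A:A\cap\eta\ne\emptyset\}\le|\eta|,$$

since $\theta(\{x\})\le1$. Let holes arrive in time with intensity $\mu(dA)\,dt$, and put $q=1-e^{-t}$. The actual mask corresponds to $q=1-p$.

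For disjoint finite sets $S$ and $C$, the probability that at time $t$ all of $S$ is visible and all of $C$ is covered equals

$$\Pi_{S,C}(q)=\sum_{\eta\subset C}(-1)^{|\eta|}(1-q)^{\theta(S\cup\eta)}.\tag{5}$$

With principal powers, this is analytic for $q\notin[1,\infty)$.

**Lemma.** *All Taylor coefficients at $q=0$ of $h_{S,C}(q)=(1-q)^{-|S|}\,\Pi_{S,C}(q)$ are nonnegative.*

*Proof.* The event in (5) is destroyed when a hole hits $S$, which happens at rate $\theta(S)$. It is created by a hole $A$ that misses $S$, provided that $S$ is visible, $C\setminus A$ is already covered, and some point of $C\cap A$ is still visible.

Order the points of $C$, and split the last event according to the first visible point $x$ of $C\cap A$. With $C_{A,x}=C\setminus\{y\in C\cap A:y\ge x\}$, we get

$$\frac{d\Pi_{S,C}}{dt}=-\theta(S)\,\Pi_{S,C}+\int_{A\cap S=\emptyset}\mu(dA)\sum_{x\in C\cap A}\Pi_{S\cup\{x\},\,C_{A,x}}.$$

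Each term under the integral prescribes exactly one more visible point. This supplies the factor $1-q$ in $d/dt=(1-q)\,d/dq$, and therefore

$$h'_{S,C}=\frac{|S|-\theta(S)}{1-q}\,h_{S,C}+\int_{A\cap S=\emptyset}\mu(dA)\sum_{x\in C\cap A}h_{S\cup\{x\},\,C_{A,x}}.\tag{6}$$

The integral is a finite combination of functions $h$ with nonnegative weights. Moreover, $|S|-\theta(S)\ge0$, and $1/(1-q)$ has positive coefficients. So (6) expresses the coefficient of $q^{j+1}$ as a nonnegative combination of coefficients of order at most $j$. Since $h_{S,C}(0)=[C=\emptyset]$, induction on $j$, simultaneously for all pairs $(S,C)$, completes the proof. ∎

For a statistic of order $k$ and a finite set $\omega$, define

$$F_\omega(q)=\sum_{\eta\subset\omega}\varphi(\eta)(1-q)^{\theta(\eta)},$$

and define $F^+_\omega$ in the same way from $f_+$. For $0\le q<1$, $F_\omega(q)$ is the average of $f$ on the part of $\omega$ still visible at time $t$. Hence (1) gives

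$$F_\omega(q)=(1-q)^k\sum_{S\subset\omega,\ |S|=k}\Phi(S)\,h_{S,\,(\omega\cap B_S)\setminus S}(q).$$

This identity extends analytically to the unit disc. There the Lemma gives $|h(q)|\le h(|q|)$, so

$$|F_\omega(q)|\le\left(\frac{|1-q|}{1-|q|}\right)^kF_\omega^+(|q|)\le\left(\frac{|1-q|}{1-|q|}\right)^k\max_{S\subset\omega}f_+(S),\qquad|q|<1.\tag{7}$$

**Proof of Theorems 1 and 2.** Since $1+r=1/p$, the estimator (2) is

$$\hat f=F_{D\cap M}(-r).$$

In other words, it applies to the data a mask with negative covered fraction. If $p>1/2$, then $r<1$ and $(1+r)/(1-r)=1/(2p-1)$. Thus (7) proves Theorem 1(b).

Let $G_\omega=h_{\emptyset,\omega}$, the probability that $\omega$ is completely covered. Its coefficients $g_j$ are nonnegative. Their sum is at most one, because $G_\omega\le1$ on $[0,1)$. The series therefore converges uniformly on the closed disc, and for $r\le1$,

$$\hat P_0=G_{D\cap M\cap B}(-r)=\sum_jg_j(-r)^j\in[-r,1].$$

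A variable confined to an interval of length $1/p$ has variance at most $1/(4p^2)$. This proves Theorem 1(a).

If every point can be covered, then $G_\omega(q)\to1$ as $q\uparrow1$. So $G_\omega$ is the generating function of a random integer $K(\omega)$, and $G_\omega(0)=[\omega=\emptyset]$. Finally,

$$\big\langle G_{\omega\cap M}(q)\big\rangle=\sum_{\eta\subset\omega}(-1)^{|\eta|}\,p^{\theta(\eta)}(1-q)^{\theta(\eta)}=G_\omega(1-p+pq).$$

The right side is the generating function of ${\rm Binomial}(K(\omega),p)$. This proves Theorem 2. ∎

**Upper bounds in Theorem 3.** Let $p\le1/2$ and $f_+\le1$, as is the case for counts in cells. Substitute $\zeta=1/(1-q)$, which maps the unit disc onto the half-plane ${\rm Re}\,\zeta>1/2$. The function $\Psi_\omega(\zeta)=\sum_{\eta\subset\omega}\varphi(\eta)\zeta^{-\theta(\eta)}$ then satisfies, by (7),

$$|\Psi_\omega(\zeta)|\le\big(|\zeta|-|\zeta-1|\big)^{-k}\le\left(\frac{|\zeta|}{{\rm Re}\,\zeta-1/2}\right)^k.\tag{8}$$

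Take $0<\epsilon\le1/4$ and $b=(1/2+\epsilon)/p>1$. For $s\ge1$, Laplace inversion gives

$$\gamma_a(s)=\frac1{2\pi i}\int_{{\rm Re}\,\zeta=b}\frac{e^{a(\zeta-1)}}{\zeta^s(\zeta-1)}\,d\zeta.$$

Inserting this in (4), we obtain

$$\hat f^{\,a}=\frac1{2\pi i}\int_{{\rm Re}\,\zeta=b}\Psi_{D\cap M}(p\zeta)\,\frac{e^{a(\zeta-1)}}{\zeta^{k+1}(\zeta-1)}\,d\zeta.\tag{9}$$

Averaging over masks replaces $\Psi_{D\cap M}(p\zeta)$ by $\Psi_D(\zeta)$. In the averaged integral, move the contour to ${\rm Re}\,\zeta=1/2+\epsilon$. This is allowed because the integrand is $O(|\zeta|^{-2})$ in the strip. The pole at $\zeta=1$ contributes $\Psi_D(1)=f(D)$.

On a line ${\rm Re}\,\zeta=u>0$, the Cauchy–Schwarz inequality gives

$$\int\frac{|d\zeta|}{|\zeta|\,|\zeta-1|}\le\frac{\pi}{\sqrt{u\,|u-1|}}.$$

Applying this and (8) on the two lines yields

$$\big|\langle\hat f^{\,a}\rangle-f(D)\big|\le2\epsilon^{-k}e^{-a(1/2-\epsilon)},\qquad|\hat f^{\,a}|\le\frac{\epsilon^{-k}e^{a(b-1)}}{2\sqrt{b(b-1)}}.\tag{10}$$

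For a fixed catalog, the estimate in one cell is independent of those in all but at most $5^d$ cells. The variance of $\bar P_k$ is therefore at most $5^d/n$ times the squared bound for one cell. Where Theorem 1 applies, this proves (a).

Otherwise, the choice $a=2\alpha\ln n$ makes both $e^{-a/2}$ and $n^{-1/2}e^{a(1/(2p)-1)}$ equal to $n^{-\alpha}$. By (10), the r.m.s. error is at most

$$C\epsilon^{-k}e^{a\epsilon/p}\,n^{-\alpha},$$

with an extra factor $\epsilon^{-1/2}$ when $p=1/2$. Taking $\epsilon=1/\ln n$ gives (a).

In the class $\mathcal P_\ell$, the true fraction of cells has mean $P_k$ and variance at most $5^d/(4n)$. So the same bounds hold for $\mathcal E_k$.

Taking $\epsilon=p/4$ instead gives $\mathcal E_k\le C(4/p)^kn^{-\alpha/2}$. Together with the bound for $p>1/2$, this proves the first statement of (c).

**Lower bounds in Theorem 3.** We use Le Cam's two point inequality. If the data under two processes are at total variation distance at most $1/2$, then every estimator has r.m.s. error at least $|P_k^+-P_k^-|/4$ for one of them. A law on the integers and its generating function will be denoted by the same letter.

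Both processes are halo models. Let $s$ be the least multiple of $3$ with $(s/3)^d\ge(\ln n)^3$. Halos are cubes $y+[0,s]^d$, whose corners $y$ are Poisson distributed with density $\ell^{-d}$. Each contains an independent number of galaxies, with law $\pi^\pm$, placed independently and uniformly. Since $s/\ell=O(1/\ln n)$, these processes belong to $\mathcal P_\ell$. On average, at most $2^dn$ halos meet the survey.

Let $p_y$ be the unmasked fraction of a halo, and put $p'=p+1/\ln n$. The unit cubes of the halo fall into $3^d$ classes, within each of which they are masked independently. Hoeffding's inequality gives

$$\Pr(p_y>p')\le3^dn^{-2}.$$

With probability tending to one, then, $p_y\le p'$ for all halos meeting the survey.

Reveal to the observer the halo positions and the membership of each visible galaxy. Given the number of visible members of a halo, their positions do not depend on $\pi^\pm$. If $p_y\le p'$, that number can be simulated by further dilution from a variable with law

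$$\pi^\pm(1-p'+p'z).\tag{11}$$

It is thus enough to compare the laws (11).

Let $w_y$ be the fraction of a halo lying in $B$. By convexity,

$$v\equiv\ell^{-d}\,|\{y:w_y=1\}|\to|B_1|,\qquad\ell^{-d}\,|\{y:0<w_y<1\}|=O(s/\ell).\tag{12}$$

*Fixed $k$ and $p\le1/2$.* We adapt the extremal function used by PSW for independent losses. Put $\tau=\alpha\ln n\ge2$, $\beta=1-1/\tau$, and

$$I(u)=\exp\Big(-\tau\,\frac{1+u}{1-u}\Big).$$

On the open disc with diameter $[1-2\rho,1]$ we have ${\rm Re}\,(1-u)^{-1}>1/(2\rho)$, and so

$$|I(u)|\le e^{-\tau(1/\rho-1)}.\tag{13}$$

Take $\pi^\pm=\pi\pm\Delta$, where

$$\pi_j=\beta^j/\tau,\qquad\Delta(z)=2^{-k-3}\,\tau^{-1}z^k(1-z)\,I(\beta z).$$

By (13) with $\rho=1$, the coefficients of $I$ have modulus at most one. Hence $|\Delta_j|\le\pi_j/2$. Since also $\Delta(1)=0$, both $\pi^\pm$ are probability laws. The first nonzero coefficient of $\Delta$ is

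$$\Delta_k=2^{-k-3}e^{-\tau}/\tau.$$

We first show that the data cannot distinguish the two processes. Let $\tilde\pi$ and $\tilde\Delta$ be the diluted functions, as in (11), and put $\rho=1-\beta(1-p')\le p+2/\tau$. Then

$$\tilde\pi_j=\frac{\sigma^{-j}}{\tau\rho},\qquad\sigma=\frac{\rho}{\beta p'}>1.$$

For $|z|<\sigma$, the point $\beta(1-p'+p'z)$ lies in the disc of (13). Therefore $|\tilde\Delta(z)|\le C\tau^{-1}e^{-\tau r}$ there. As $\tau r=\frac12\ln n$, Parseval's identity on the circle $|z|=\sqrt\sigma$ gives

$$\sum_j\frac{\tilde\Delta_j^2}{\tilde\pi_j}\le\tau\sum_j\tilde\Delta_j^2\,\sigma^j\le\frac C{\tau n}.$$

Since $|\tilde\Delta_j|\le\tilde\pi_j/2$, the Kullback–Leibler divergence between the laws (11) is at most eight times the left side. Summed over the halos, its mean is $O(1/\tau)$. By Pinsker's inequality, the total variation distance between the data tends to zero.

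Next we compare the values of $P_k$. The count in $B$ has generating function $\exp(\Lambda\pm H)$, where

$$\Lambda(z)=\ell^{-d}\!\int\big(\pi(1-w_y+w_yz)-1\big)\,dy,\qquad H(z)=\ell^{-d}\!\int\Delta(1-w_y+w_yz)\,dy.$$

For $|z|\le1/\tau$, the point $\beta(1-w_y+w_yz)$ lies in the disc with diameter $[-1/\tau,1]$. So (13) bounds the integrand of $H$ by $2e^2\Delta_k$. By Cauchy's estimate and (12), halos cut by the cell boundary contribute

$$O(\tau^k\Delta_k\,s/\ell)=o(\Delta_k)$$

to each coefficient of $H$ of order at most $k$. Up to that order, therefore, $H(z)=v\Delta_kz^k+o(\Delta_k)$.

The function $e^\Lambda$ is a probability generating function, with constant term at least $e^{-2^d}$. Taking the coefficient of $z^k$ in $2e^\Lambda\sinh H$ gives

$$P_k^+-P_k^-=\big(2ve^{\Lambda(0)}+o(1)\big)\Delta_k\ge c\,n^{-\alpha}/\ln n.$$

*Fixed $k$ and $p>1/2$.* Use the same construction with $\tau=2$, and multiply $\Delta$ by $\delta n^{-1/2}$. Even if all galaxies are revealed, the total divergence is at most $2^{d+1}\delta^2$, which is small for a small constant $\delta$. The preceding calculation gives $P_k^+-P_k^-\ge cn^{-1/2}$. This completes (b).

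*Large $k$.* Let $m=\lceil\ln n/\ln(2/(1+p))\rceil$ and $k>2m$. Take

$$\pi^\pm(z)=z^{k-m}\left\{\Big(\frac{1+z}2\Big)^{2m}\pm\Big(\frac{1-z}2\Big)^{2m}\right\}.$$

Dilution multiplies $1-z$ by $p'$. The laws (11) are thus at total variation distance at most $(p')^{2m}\le n^{-2}$, and the distance between the data again tends to zero.

Two complete halos hold more than $k$ galaxies, so (12) gives

$$P_k^\pm=ve^{-v}\pi_k^\pm+O(1/\ln n).$$

Since $|\pi_k^+-\pi_k^-|=2\binom{2m}m4^{-m}\ge m^{-1/2}$, the second statement of (c) follows. ∎

## 4. Discussions

The $2^m$ terms of equation (2) need not be evaluated. For stationary holes with unmasked fraction $p>1/2$, a short simulation replaces them. It is a signed version of the extremal function algorithm of Dombry, Engelke & Oesting (2016).

Fix $q=r$, and visit the visible galaxies $x_1,\ldots,x_m$ in turn. If $x_i$ lies in a hole accepted earlier, set $u_i=0$ and move on. Otherwise draw uniform numbers $U\in(0,1)$ one at a time:

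1. If $U>q$, call $x_i$ a survivor, set $u_i=1$, and move on.
2. If $U\le q$ and $U$ is smaller than an earlier draw for this galaxy, draw again.
3. Otherwise sample a hole from $\mu$ restricted to the holes containing $x_i$, which is a probability measure. If the hole contains some $x_j$ with $j<i$ and $u_j>U$, reject it and draw again. If not, accept it, set $u_i=U$, and move on.

Let $S$ be the set of survivors, and $J$ the total number of draws not exceeding $q$. Then

$$(-1)^J(2p-1)^{-|S|}f(S)\tag{14}$$

has mean $\hat f$, given the data.

To prove this, recall that the successive records of uniform numbers form a Poisson process of intensity $du/(1-u)$. This is the arrival rate of holes in §3. Only the intersection of a hole with the data matters, so there are finitely many independent Poisson streams. Step 3 rejects exactly the parts of these streams that have already been inspected. By lack of memory, $S$ has the law $\Pi_{S,C}(q)$, where $C=(D\cap M)\setminus S$.

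Apart from the comparison with $q$, all decisions use only the order of the draws, and each survivor uses exactly one draw above $q$. Hence

$$\Pr(S,\ J=j)=c_{S,j}\,q^j(1-q)^{|S|},$$

with $c_{S,j}$ independent of $q$. The weight in (14) turns $q=r$ into $q=-r$, so the mean is $F_{D\cap M}(-r)=\hat f$. This also proves the Lemma a second time, for stationary holes.

The mean number of survivors is $m(1-q)$, so by Wald's identity the mean number of draws is exactly $m$. For counts in cells, a single run estimates all the $P_k$ and obeys the bound of Theorem 1(b).

The form (1) covers more than counts. Taking $B_S$ to be a ball around a test point gives statistics of its $k$ nearest galaxies. The interior of the circumsphere of $S$ gives Delaunay simplices. The union of the linking spheres around $S$ gives friends-of-friends groups with $k$ members. Theorem 1(b) corrects all of these.

The Lemma and the bounds (10) use no geometry, so they also apply to population recovery. Suppose that binary strings are erased in independently occurring bursts of arbitrary known shapes and rates, and that each bit survives with probability at least $p$. The frequency of a given string is the void probability of the set of disagreeing bits. It can therefore be estimated to accuracy $\delta$ from $O(\delta^{-2\max(1,r)})$ samples, whatever the length of the strings. This is the exponent that PSW proved optimal for independent erasures.

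The constant in Theorem 1(a) cannot be lowered by another unbiased estimator, even one using the hole positions. Let a large cell hold one uniformly placed galaxy with probability $t$, and none otherwise. If $p_B$ is the unmasked fraction of the cell, the Fisher information on $t$ is

$$\Big\langle\frac{p_B}{t(1-tp_B)}\Big\rangle\longrightarrow\frac p{t(1-tp)}\qquad(\ell\to\infty)$$

for the masks of Theorem 3. For $p\ge1/2$, the supremum over $t<1$ of the resulting Cramér–Rao bound is $1/(4p^2)$.

Some randomness of the holes is essential. For a periodic mask with open gaps, however thin, there is a finite set $F$ of which no translate is entirely visible. Form Poisson clusters from translates of a uniformly chosen even subset of $F$, or else of an odd subset. The two choices have the same law on every proper subset of $F$, so they give identically distributed data. Yet only the even clusters can be empty, so the void probabilities differ for any cell containing a translate of $F$ in its interior. Regular gaps thus cannot be corrected exactly without a model, while Poisson holes over half of the sky can.

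Our results have the following limits. Bias and error are averaged over the holes, whose law must be known; for a given catalog, Markov's inequality transfers the bounds to most individual masks. The outer boundary of the survey still has to be treated separately. Individual probabilities $P_k$ are recovered with polynomial accuracy only up to $k$ of order $\ln n$, which Theorem 3(c) shows to be unavoidable in the worst case. Finally, the powers of $\ln n$ for $p\le1/2$ have not been optimized.

In summary, the tuplet corrections of SS can be summed to all orders, because the probability that Poisson holes cover a set is a power series in the masked fraction with nonnegative coefficients. If more than half of the sky is visible, counts in cells are recovered without bias at the usual rate, even when every cell is damaged. Below one half that rate is lost for every estimator, and the tapered sum attains the best remaining exponent.
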